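\documentclass[reqno]{amsart}
\usepackage[noadjust]{cite}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Jmk}{J_{m_k}}
\newcommand{\tF}{\widetilde F}

\begin{document}
\title[Evaluation bounds for sparse least squares]{Tight evaluation bounds for high-dimensional sparse nonlinear least squares problems with inexact residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
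We consider derivative-free nonlinear least squares problems in $n$ variables with unit smoothness constants. The Jacobian has at most $s$ nonzeros per row and $\nu\ge2$ per column, at unknown positions that may change with the point. The residuals are evaluated with absolute and relative errors at most $\eta$. Let $R=\varepsilon^2/(\eta\sqrt s)$. We prove that the optimal number of evaluations with which a randomized algorithm finds an $\varepsilon$-stationary point is of order $s\varepsilon^{-2}\log n/\log R$, provided that $\varepsilon$ is small, $C\nu^2\le R\le n$ and $C\log^2(\varepsilon^{-1}\log n)\le s\le\varepsilon n^{1/10}$. When $R$ is bounded, it is therefore optimal in this range to rebuild the Jacobian model at every iteration by $\ell_1$ minimization from $O(s\log n)$ points, whereas $O(s)$ points per iteration suffice if the pattern is supplied.
\end{abstract}

\maketitle

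\section{Introduction}
In many large data fitting problems, the residuals come from a simulation of limited precision, and each of them responds to only a few variables at a time. We study the problem
\begin{equation}\label{eq:nls}
\min_{x\in\R^n}\ f(x)=\frac12\norm{F(x)}^2=\frac12\sum_{i=1}^m\big(F^{(i)}(x)\big)^2,
\end{equation}
where only approximate values of $F:\R^n\to\R^m$ are available. Every row of the Jacobian $J(x)$ has at most $s$ nonzero entries, whose positions are unknown.

When the positions are known, Curtis et al. \cite{CPR} reduced the cost of finite differences by grouping the columns. When they are not, one can use compressed sensing. Bandeira et al. \cite{BSV} applied it to sparse quadratic models, and Wang et al. \cite{WDBS} and Cai et al. \cite{ZORO} applied it to sparse gradients. For \eqref{eq:nls}, Feng et al. \cite{FWF} recovered all rows of $J(x)$ by $\ell_1$ minimization from one common set of $O(s\log(n/s))$ interpolation points. They proved almost sure convergence of the resulting Levenberg-Marquardt method. Their assumptions allow the pattern to depend on $x$, and their method identifies it anew at every iteration.

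There are several reasons to suspect that the logarithm in this cost is wasteful. An $s$-sparse vector is determined by $2s$ exact measurements \cite[Chapter 2]{FR}. Qiu and Tong \cite{QT} estimated approximately sparse gradients from $O(s\log\log(n/s))$ adaptively chosen exact function values. For noisy measurements there are logarithmic lower bounds \cite{Wai,PW}, but they concern the recovery of a single vector. An optimization method might pay that price only once, or might make progress without recovering any derivative.

The known lower bounds for stationary points do not decide the matter. Carmon et al. \cite{CDHS} proved an $\Omega(\varepsilon^{-2})$ bound with exact derivatives, and Yudin and Gasnikov \cite{YG} gave a version for Gauss-Newton type methods. Ou et al. \cite{OPW} and Zhou et al. \cite{ZLS} obtained the same exponent in fixed dimension. Xia and Yuan \cite{XY} showed that $\Omega(n\varepsilon^{-2})$ exact function values are needed when $n\ge C\varepsilon^{-2}\log(1/\varepsilon)$. Placing such examples on $s$ of the variables gives bounds with no dependence on $n$.

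In this paper, we determine the cost of not knowing the pattern. Let $\eta$ bound the evaluation errors and define the \emph{precision margin}
\begin{equation}\label{eq:R}
R=\frac{\varepsilon^2}{\eta\sqrt s}.
\end{equation}
For problems with unit smoothness constants and at most $\nu\ge2$ nonzeros in each column of $J(x)$, we show that the optimal number of evaluations is
\begin{equation}\label{eq:main}
\Theta\Big(\frac{s}{\varepsilon^2}\cdot\frac{\log n}{\log R}\Big)
\end{equation}
when $\varepsilon$ is small, $C\nu^2\le R\le n$ and $C\log^2(\varepsilon^{-1}\log n)\le s\le\varepsilon n^{1/10}$. Thus, in this range and for bounded $R$, the sample size of \cite{FWF} must be paid $\Omega(\varepsilon^{-2})$ times. Adaptive sampling, reuse of old evaluations and methods without Jacobian models cannot avoid it. The logarithm disappears exactly when $R$ reaches a power of $n$. The lower bound uses patterns that vary with $x$, and it makes no assertion about exact evaluations.

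First, we state the evaluation model and a derivative-free algorithm in Section \ref{sec:alg}. Its analysis in Section \ref{sec:models}, which uses standard compressed sensing arguments, gives the upper bound. Second, we construct in Section \ref{sec:hard} smooth residuals that pass through $\Omega(\varepsilon^{-2})$ hidden supports in a forced order. Third, we prove the lower bound, our main result, in Section \ref{sec:lower}. The difficulty is that one residual can be advanced without locating its variables. We show that this cannot be done for many residuals at a common evaluation point.

Notations: $\norm{\cdot}$ is the Euclidean or spectral norm, $\norm{\cdot}_F$ is the Frobenius norm, and $[N]=\{1,\ldots,N\}$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Derivative-free algorithm with inexact residuals}\label{sec:alg}
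In this section, we specify the problems and the cost of solving them, and then present an algorithm with three choices of the Jacobian model.

\begin{assumption}\label{as:F}
$F$ is continuously differentiable, $1\le s\le n$, and the following hold on $\R^n$.

(i) Each $\nabla F^{(i)}$ is $1$-Lipschitz continuous and is $s$-sparse at every point.

(ii) $\norm{J(x)}\le1$, and each column of $J(x)$ has at most $\nu$ nonzero entries.

(iii) $\nabla f=J^TF$ is $1$-Lipschitz continuous.
\end{assumption}

An evaluation at $x$ returns the whole vector $\tF(x)$, where $\tF$ is a fixed measurable map with
\begin{equation}\label{eq:oracle}
|\tF^{(i)}(x)-F^{(i)}(x)|\le\eta\min\{1,|F^{(i)}(x)|\},\quad i=1,\ldots,m.
\end{equation}
The initial point is $x_0=0$. We call $x$ \emph{$\varepsilon$-stationary} if $\norm{J(x)^TF(x)}\le\varepsilon\norm{F(0)}$.

\begin{definition}
$\mathcal N=\mathcal N(n,s,\nu,\varepsilon,\eta)$ is the least number of evaluations with which some randomized algorithm returns an $\varepsilon$-stationary point with probability at least $2/3$, for every $F$ satisfying Assumption \ref{as:F} and every $\tF$ satisfying \eqref{eq:oracle}. The algorithm knows the five parameters and $m$. It may choose its points adaptively anywhere in $\R^n$, and its arithmetic is free.
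\end{definition}

Put $\sigma=(\eta/\sqrt s)^{1/2}$ and $\mu=\varepsilon/\sqrt R$, so that $\sigma\sqrt s=\eta/\sigma=\mu$. At the iterate $x_k$, draw $A\in\R^{p\times n}$ with independent entries uniform on $[-1,1]$, and denote its rows by $a_1^T,\ldots,a_p^T$. Form $y^{(i)}\in\R^p$ with entries
\begin{equation}\label{eq:diff}
y^{(i)}_j=\frac{\tF^{(i)}(x_k+\sigma a_j)-\tF^{(i)}(x_k-\sigma a_j)}{2\sigma}.
\end{equation}
An estimate $g^{(i)}$ of $\nabla F^{(i)}(x_k)$ is obtained in one of three ways, where $C_1$ is a large absolute constant.
\begin{enumerate}[(a)]
\item \emph{Best sparse fit.} Take $p=\lceil80s\log n/\log R\rceil$. Before evaluating, redraw $A$ until
\begin{equation}\label{eq:inj}
\norm{Ag}\ge R^{-1/8}\sqrt p\,\norm g\quad\text{for all $2s$-sparse }g.
\end{equation}
Minimize $\norm{Ag-y^{(i)}}$ over the $s$-sparse vectors $g$.
\item \emph{$\ell_1$ minimization, as in \cite{FWF}.} Take $p=\lceil C_1s\log n\rceil$. Minimize $\norm g_1$ subject to $\norm{Ag-y^{(i)}}\le3\sqrt p\,\mu$, and project the solution onto the unit ball. Take $g^{(i)}=0$ if the constraint is infeasible.
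\item \emph{Supplied pattern.} Suppose that the pattern of $J(x_k)$ is given as extra information. Take $p=\lceil C_1(s+\log(\nu/\varepsilon))\rceil$. Minimize $\norm{Ag-y^{(i)}}$ on the support of the $i$-th row, and project onto the unit ball.
\end{enumerate}
Choice (a) involves exhaustive searches and serves only to count evaluations. In each column $j$ of the matrix with rows $(g^{(i)})^T$, we keep $\nu$ entries with the largest values of $|\tF^{(i)}(x_k)g^{(i)}_j|$ and set the others to zero. This defines the Jacobian model $\Jmk$. A steepest descent step for the model will suffice.

\begin{algorithm}[H]
\caption{Derivative-free algorithm with inexact residuals.}\label{alg}
\begin{algorithmic}[1]
\STATE Set $x_0=0$ and $k_{\max}=\lceil10\varepsilon^{-2}\rceil$.
\FOR{$k=0,\ldots,k_{\max}-1$}
\STATE Evaluate $\tF(x_k)$ and \eqref{eq:diff}, and build $\Jmk$ by (a), (b) or (c).
\STATE Set $x_{k+1}=x_k-\Jmk^T\tF(x_k)$.
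\ENDFOR
\STATE Return one of $x_0,\ldots,x_{k_{\max}-1}$, chosen uniformly at random.
\end{algorithmic}
\end{algorithm}

\section{Accuracy of the Jacobian models}\label{sec:models}
In this section, we bound the model errors and deduce the upper bound. We use two results from compressed sensing. The $k$-RIP constant of a matrix $\Phi$ is the least $\delta_k$ such that $|\norm{\Phi g}^2-\norm g^2|\le\delta_k\norm g^2$ for all $k$-sparse $g$.

\begin{theorem}[{\cite[Theorem 9.2]{FR}, \cite{Can}}]\label{thm:cs}
(i) Let $A\in\R^{p\times q}$ have independent entries uniform on $[-1,1]$, and let $k\le q$. If $p\ge Ck\log(eq/k)$, then $\sqrt{3/p}\,A$ has $\delta_k\le0.4$ with probability at least $1-2e^{-cp}$.

(ii) Let $\Phi$ have $\delta_{2s}\le0.4$, let $\hat g$ be $s$-sparse, and let $\norm{\Phi\hat g-y}\le\xi$. Then every minimizer of $\norm g_1$ subject to $\norm{\Phi g-y}\le\xi$ is within distance $C\xi$ of $\hat g$.
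\end{theorem}

Throughout this section, $F_k=F(x_k)$, $\tF_k=\tF(x_k)$ and $J_k=J(x_k)$. In the two lemmas, $x_k$ is fixed. The directions $a_j$ have length of order $\sqrt n$, but the differencing error does not depend on $n$.

\begin{lemma}\label{lm:diff}
Let Assumption \ref{as:F} hold and put $e^{(i)}=y^{(i)}-A\nabla F^{(i)}(x_k)$. If $A$ is not redrawn, then
\[
\E\norm{e^{(i)}}^2\le4p\mu^2,\qquad\P\big(\norm{e^{(i)}}>3\sqrt p\,\mu\big)\le e^{-p/2}.
\]
\end{lemma}
\begin{proof}
Write $h=F^{(i)}$. Almost everywhere, $\nabla^2h$ exists, is symmetric and has norm at most one. The gradient of the Lipschitz function $\partial_jh$ vanishes almost everywhere on $\{\partial_jh=0\}$. So, almost everywhere, $\nabla^2h$ has at most $s$ nonzero rows, and hence at most $s$ nonzero columns. Integrating along almost every segment parallel to $w$ and using continuity, we get
\[
\norm{\nabla h(x+w)-\nabla h(x)}\le\sqrt s\,\norm w_\infty\quad\text{for all }x,w.
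\]
Therefore the odd function
\[
\psi(a)=\frac{h(x_k+\sigma a)-h(x_k-\sigma a)}{2\sigma}-a^T\nabla h(x_k)
\]
is $\mu$-Lipschitz on $[-1,1]^n$. The uniform distribution on a cube $[-1,1]^q$ is a $1$-Lipschitz image of the standard Gaussian distribution. The Gaussian Poincar\'e inequality thus gives $\E\psi(a_j)^2\le\mu^2$. The norm of $(\psi(a_1),\ldots,\psi(a_p))$ is a $\mu$-Lipschitz function of $A$ with mean at most $\sqrt p\,\mu$. By Gaussian concentration, it exceeds $2\sqrt p\,\mu$ with probability at most $e^{-p/2}$. Both claims now follow from $|e^{(i)}_j-\psi(a_j)|\le\eta/\sigma=\mu$.
\end{proof}

\begin{lemma}\label{lm:model}
There are absolute constants $C_0,C_1$ with the following property. If Assumption \ref{as:F} holds and
\begin{equation}\label{eq:uprange}
C_0\nu^2\le R\le n,\qquad1/n\le\varepsilon\le1/2,
\end{equation}
then each of the choices (a)--(c) satisfies
\[
\E\norm{\Jmk^T\tF_k-J_k^TF_k}^2\le\frac{\varepsilon^2}{100}\norm{F_k}^2.
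\]
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:row}
\E\norm{g^{(i)}-\nabla F^{(i)}(x_k)}^2\le10^{-4}\varepsilon^2/\nu.
\end{equation}
Consider (a) and put $\kappa=R^{-1/8}$. Hyperplane sections of a cube of side one have volume at most $\sqrt2$ \cite{Ball}, so $a_j^Tg$ has density at most one for every unit vector $g$. Bounding the volume of a ball in $\R^p$ gives
\[
\P\big(\norm{Ag}\le2\kappa\sqrt p\big)\le(9\kappa)^p\le R^{-p/16}\le n^{-5s}.
\]
Take a $\kappa/\sqrt{2s}$-net of the unit sphere in each coordinate subspace of dimension $\min\{2s,n\}$. In total, $n^{2s}(3\sqrt{2s}/\kappa)^{2s}\le n^{4s}$ points suffice. Any $2s$ columns of $A$ form a matrix of norm at most $\sqrt{2sp}$. Hence \eqref{eq:inj} holds with probability at least $1-n^{-s}\ge1/2$, and redrawing at most doubles $\E\norm{e^{(i)}}^2$. Since $\norm{A(g^{(i)}-\nabla F^{(i)}(x_k))}\le2\norm{e^{(i)}}$, the left side of \eqref{eq:row} is at most $32\mu^2/\kappa^2=32\varepsilon^2R^{-3/4}$. This gives \eqref{eq:row} for large $C_0$.

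For (b), apply Theorem \ref{thm:cs} to $A$. For (c), apply its first part to the columns in the support of the row. In both cases Lemma \ref{lm:diff} shows that the error is at most $C\mu$ outside an event of probability $3e^{-cp}$. After projection it never exceeds $2$. So its mean square is at most $C\varepsilon^2/R+12e^{-cp}$, and \eqref{eq:row} holds for large $C_0,C_1$.

Let $D=\operatorname{diag}(\tF_k)$ and let $\widehat J$ have rows $(g^{(i)})^T$. Among matrices $X$ with $\nu$-sparse columns, $\Jmk$ minimizes $\norm{D(X-\widehat J)}_F$. Thus $\norm{D(\Jmk-J_k)}_F\le2\norm{D(\widehat J-J_k)}_F$. The columns of $\Jmk-J_k$ are $2\nu$-sparse, so
\[
\E\norm{(\Jmk-J_k)^T\tF_k}^2\le8\nu\,\E\norm{D(\widehat J-J_k)}_F^2\le8\cdot10^{-4}\varepsilon^2\norm{\tF_k}^2.
\]
The lemma follows, since $\norm{\tF_k}\le2\norm{F_k}$, $\norm{J_k^T(\tF_k-F_k)}\le\eta\norm{F_k}$ and $\eta\le\varepsilon/C_0$.
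\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumption \ref{as:F} and \eqref{eq:uprange}, Algorithm \ref{alg} returns an $\varepsilon$-stationary point with probability at least $2/3$. With the choices (a), (b) and (c), it uses respectively
\[
O\Big(\frac{s\log n}{\varepsilon^2\log R}\Big),\qquad O\Big(\frac{s\log n}{\varepsilon^2}\Big),\qquad O\Big(\frac{s+\log(\nu/\varepsilon)}{\varepsilon^2}\Big)
\]
evaluations.
\end{theorem}
\begin{proof}
Assumption \ref{as:F}(iii) gives $2f(x-g)\le2f(x)-\norm{\nabla f(x)}^2+\norm{g-\nabla f(x)}^2$ for all $x,g$. By Lemma \ref{lm:model},
\[
\E\norm{F_{k+1}}^2\le(1+\varepsilon^2/100)\,\E\norm{F_k}^2-\E\norm{\nabla f(x_k)}^2.
\]
Hence $\E\norm{F_k}^2\le2\norm{F_0}^2$ for $k\le k_{\max}$. Summing over $k$, the output $x$ satisfies $\E\norm{\nabla f(x)}^2\le(\frac1{10}+\frac1{50})\varepsilon^2\norm{F_0}^2$, and Markov's inequality applies. Each iteration costs $2p+1$ evaluations.
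\end{proof}

If $R>n\ge C_0\nu^2$, one can run (a) with the larger error bound for which $R=n$. Then $O(s\varepsilon^{-2})$ evaluations suffice. This includes exact evaluations.

\section{Worst-case sparse least squares problems}\label{sec:hard}
In this section, we construct the problems used for the lower bound. Smooth gates, bounded inputs and a quadratic regularizer are devices from \cite{CDHS}, and nested constructions of other kinds appear in \cite{OPW,XY}. Here the gates are arranged in a binary tree, so that few of them are active at any point.

We assume from now on that
\begin{equation}\label{eq:range}
0<\varepsilon\le\varepsilon_0,\qquad C_2\log^2(\varepsilon^{-1}\log n)\le s\le\varepsilon n^{1/10},\qquad2\le R\le n,
\end{equation}
where $\varepsilon_0$ is a small and $C_2$ a large absolute constant. They are fixed after all other constants, so $s$ and $n$ may be taken as large as needed. Let $\theta\in(0,1)$ be the absolute constant chosen in Lemma \ref{lm:class}, and put $\delta=13\varepsilon/\theta$. Let $T=2^K$ be the largest power of two with $56\theta\delta^2T\le1$. Then $K\ge1$ and $c\varepsilon^{-2}\le T\le\varepsilon^{-2}$.

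Take a complete binary tree with $T$ leaves. A node $v$ of height $k$ has the scale $r_v=(3/2)^k$ and a variable $z_v\in[-3,3]$. Order the nodes by listing, recursively, the left subtree, the right subtree and then the root. Denote this order by $\prec$ and the leaves by $v_1\prec\cdots\prec v_T$.

Fix nondecreasing $C^\infty$ functions $\alpha,\beta,\chi:\R\to[0,1]$ with compactly supported derivatives such that
\[
\begin{gathered}
\alpha=0\text{ on }(-\infty,\tfrac14],\qquad\alpha=1\text{ on }[\tfrac12,\infty),\qquad\beta(t)=\alpha(t-\tfrac12),\\
\chi=0\text{ on }(-\infty,\tfrac18],\qquad\chi'=1\text{ on }[\tfrac14,1].
\end{gathered}
\]
For $v$ of height $k$, let $W_v=28\cdot2^k-22r_v$. Define $G_v=z_v+3$ for a leaf. For a node with left child $v'$ and right child $v''$, define
\begin{equation}\label{eq:G}
\begin{aligned}
G_v&=S_{v'}+\beta(z_{v'})\big[S_{v''}+\beta(z_{v''})\,r_v(z_v+3)\big],\\
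S_w&=(1-\alpha(z_w))G_w+\alpha(z_w)W_w+r_w\chi(z_w).
\end{aligned}
\end{equation}
We write $G$ for the function at the root.

\begin{lemma}\label{lm:slope}
$G_v$ takes values in $[0,W_v]$ and is nondecreasing in each variable. If $z_v<1$, then some node $w$ in the subtree of $v$ satisfies $z_w<1$ and $\partial G_v/\partial z_w\ge r_w$.
\end{lemma}
\begin{proof}
We use induction on the height. The claims are clear at a leaf. The range follows from $W_v=2W_{v'}+2r_{v'}+6r_v$. Since $G_w\le W_w$ at a child $w$, the function $S_w$ is nonnegative and nondecreasing, and hence so is $G_v$.

The last claim holds for $S_w$ whenever $z_w<1$. Indeed, if $z_w\ge1/4$, then $\partial S_w/\partial z_w\ge r_w\chi'(z_w)=r_w$. If $z_w<1/4$, then $S_w=G_w+r_w\chi(z_w)$ nearby, and the induction hypothesis applies. Now use $S_{v'}$ if $z_{v'}<1$, and use $S_{v''}$ if $z_{v''}<1\le z_{v'}$. In the remaining case $\partial G_v/\partial z_v=r_v$.
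\end{proof}

Next we connect $M$ copies of the tree to the variables $x$. Put
\[
d=\lfloor s/4\rfloor,\quad b=\lfloor s/(4K)\rfloor,\quad M=\lceil s^3\varepsilon^{-2}n^{1/20}\rceil,\quad N=\lfloor n/(2Td)\rfloor.
\]
To each leaf assign $d$ blocks of $N$ variables, shared by all copies. To each internal node of each copy assign $b$ private variables. These sets can be taken disjoint, because $TdN\le n/2$ and $MTb\le2(s/\varepsilon)^4n^{1/20}\le n/2$.

Let $s_v=d$ for a leaf and $s_v=b$ otherwise. The \emph{key} $u_{i,v}$ of node $v$ in copy $i$ consists of $s_v$ signs $\zeta_l\in\{\pm1\}$ and $s_v$ indices $j_l$. At an internal node, the indices are its private variables. At a leaf, $j_l$ belongs to the $l$-th block, so the key is an element of $\Omega^d$ with $\Omega=\{\pm1\}\times[N]$. All keys are drawn independently and uniformly. Let $\mathcal D$ be the event that no variable occurs in two keys. Then
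\begin{equation}\label{eq:collision}
1-\P(\mathcal D)\le\frac{TdM^2}{2N}\le\frac{2(TdM)^2}{n}\le(s/\varepsilon)^8n^{-9/10}\le n^{-1/10}\le\frac1{10}.
\end{equation}

Fix an odd $C^\infty$ function $\varphi:\R\to[-3,3]$ such that $\varphi(t)=t$ on $[-2,2]$, $0\le\varphi'\le1$, and $\varphi'$ has compact support. Define
\begin{equation}\label{eq:z}
z_{i,v}(x)=\frac1{s_v}\sum_{l=1}^{s_v}\zeta_l\,\varphi\Big(\frac{\sqrt{s_v}\,x_{j_l}}{\delta r_v}\Big).
\end{equation}
The residuals are
\begin{equation}\label{eq:F}
F^{(i)}(x)=1-\theta\delta^2G\big((z_{i,v}(x))_v\big),\ \ i\in[M],\qquad F^{(M+j)}(x)=\lambda_jx_j,\ \ j\in[n].
\end{equation}
Here $\lambda_j^2=\theta/(8r_v)$ if variable $j$ is assigned to node $v$, and $\lambda_j^2=\theta/8$ if it is unassigned. The $\lambda_j$ do not depend on the keys. By the choice of $T$, we have $1/2\le F^{(i)}\le1$ for $i\in[M]$, and $\norm{F(0)}^2\le M$.

\begin{lemma}\label{lm:class}
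If $\theta$ is small enough and $\mathcal D$ occurs, then $F$ satisfies Assumption \ref{as:F} with $\nu=2$.
\end{lemma}
\begin{proof}
Let $v$ have height $k\ge1$. On the open set $\{z_{v'}<3/4\}$, the function $G_{v''}$ drops out of \eqref{eq:G}. On $\{z_{v'}>1/2\}$, the function $G_{v'}$ drops out. Hence, near every point,
\begin{equation}\label{eq:local}
G_v=\psi_1G_w+\psi_2,\qquad0\le\psi_1\le1,
\end{equation}
where $w$ is one child and $\psi_1,\psi_2$ depend only on $z_v,z_{v'},z_{v''}$. Their first and second partial derivatives are bounded by $C$ and $C2^k$, respectively. By induction, $G$ depends locally on at most two nodes of each height. So $\nabla F^{(i)}$ has at most $2d+2Kb\le s$ nonzero entries.

Now differentiate with respect to $x/\delta$. By \eqref{eq:z}, the gradient and Hessian of $z_{i,v}$ have norms at most $1/r_v$ and $C/r_v^2$. Let $g_k$ and $h_k$ be the suprema of the norms of the gradient and Hessian of $G_v$ at height $k$. Then $g_0,h_0\le C$, and \eqref{eq:local} gives
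\[
g_k\le g_{k-1}+C(4/3)^k,\qquad h_k\le h_{k-1}+C(2/3)^kg_{k-1}+C(8/9)^k.
\]
Thus $g_k\le C(4/3)^k\le C2^{k/2}$ and $h_k\le C$. Returning to $x$, we obtain for $i\in[M]$
\[
\norm{\nabla F^{(i)}}\le C\theta\delta\sqrt T\le C\sqrt\theta,\qquad\norm{\nabla^2F^{(i)}}\le C\theta.
\]
Choose $\theta$ so that both bounds are at most $1/2$. On $\mathcal D$, these $M$ residuals depend on disjoint sets of variables. Hence the columns of $J$ are $2$-sparse, $\norm J^2\le\frac14+\frac18$, and $\norm{\nabla^2f}\le\frac38+\frac12<1$.
\end{proof}

These problems are $C^\infty$, have $m\le2n$, and have compact level sets. In particular, they satisfy the assumptions on $F$ made in \cite{FWF}. We next show that their stationary points require progress in most copies.

\begin{lemma}\label{lm:grad}
Suppose that $\mathcal D$ occurs and that $z_{i,\mathrm{root}}(x)<1$ for at least $M/2$ indices $i$. Then $x$ is not $\varepsilon$-stationary.
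\end{lemma}
\begin{proof}
For such an $i$, take $w$ from Lemma \ref{lm:slope}. For the entries of its key, put $t_l=\zeta_l\sqrt{s_w}\,x_{j_l}/(\delta r_w)$. Differentiating \eqref{eq:F} gives
\[
\zeta_l\,\partial_{j_l}f(x)=\frac{\theta\delta}{\sqrt{s_w}}\Big(\frac{t_l}8-\kappa\varphi'(t_l)\Big),\qquad\kappa=\frac{F^{(i)}(x)}{r_w}\,\frac{\partial G}{\partial z_w}\ge\frac12.
\]
The expression in parentheses is at most $-1/4$ both for $|t_l|\le2$ and for $t_l<-2$. The average of the $\varphi(t_l)$ is $z_{i,w}(x)<1$. Since $\varphi\ge-3$ everywhere and $\varphi\ge2$ on $[2,\infty)$, more than one fifth of the $t_l$ are at most $2$. So copy $i$ contributes at least $\theta^2\delta^2/80$ to $\norm{\nabla f(x)}^2$, and
\[
\norm{\nabla f(x)}^2\ge\frac{169}{160}\varepsilon^2M>\varepsilon^2\norm{F(0)}^2.\qedhere
\]
\end{proof}

It remains to define the evaluation errors. Let
\begin{equation}\label{eq:gamma}
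\gamma=\frac{\eta}{\theta\delta^2}=\frac{\theta}{169R\sqrt s},
\end{equation}
and let $\langle t\rangle$ be the multiple of $\gamma$ nearest to $t$, with ties rounded up. We obtain $\tF$ by replacing $G_v=z_v+3$ with $\langle z_v\rangle+3$ at every leaf. The arguments of $\alpha,\beta,\chi$ and the linear residuals are left unchanged.

\begin{lemma}\label{lm:chain}
$\tF$ satisfies \eqref{eq:oracle}. If $v$ is a leaf and $z_{i,w}(x)\le1/8$ for all $w\succeq v$, then $\tF^{(i)}(x)$ is determined by $x$, the keys $u_{i,w}$ with $w\prec v$, and $\langle z_{i,v}(x)\rangle$.
\end{lemma}
\begin{proof}
By \eqref{eq:local} and induction, the rounding changes $G$ by at most $\gamma/2$. So $|\tF^{(i)}-F^{(i)}|\le\eta/2\le\eta F^{(i)}$ for $i\in[M]$.

For $w\succeq v$, the functions $\alpha,\beta,\chi$ vanish at $z_w$. The only other occurrence of $z_w$ is in the term $r_w(z_w+3)$, rounded if $w$ is a leaf. By \eqref{eq:G} and induction, this term is multiplied by $\beta(z_{w^-})$ whenever $w$ has an immediate predecessor $w^-$. If $w\succ v$, then $w^-\succeq v$ and this factor is zero.
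\end{proof}

\section{Lower bound on the number of evaluations}\label{sec:lower}
In this section, we show that each leaf costs any algorithm about
\begin{equation}\label{eq:B}
B=\Big\lfloor c_1\frac{s\log n}{\log R}\Big\rfloor
\end{equation}
evaluations, where $c_1\in(0,1/2]$ is an absolute constant. Put $\rho=10^{-6}$ and $Q=\lceil n^{1/40}\rceil$.

A leaf key contains about $d\log_2N$ bits, but an algorithm need not learn them. A point with random signs and suitable size gives $z_{i,v}\ge1$ with probability at least $2^{-d}$, however large $N$ is. The following lemma is the central step. It shows that one point cannot correlate with many keys at once while a small fraction of each key is known, even if that knowledge was acquired adaptively. Its first step is the density-restoring partition of G\"o\"os et al. \cite{GPW}, and its second step resembles the second moment argument in \cite{MNSZ}.

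\begin{lemma}\label{lm:many}
Let $u_1,\ldots,u_M$ be independent and uniform on $\Omega^d$. Let $\tau$ be a random variable with finitely many values such that, given $\tau$, the $u_i$ are independent and uniform on sets $X_i=X_i(\tau)$. Let $\xi\in[-3,3]^{d\times N}$ be a function of $\tau$, and put $z(u)=d^{-1}\sum_l\zeta_l\xi_{l,j_l}$ for $u=(\zeta_l,j_l)_{l\le d}$. Then
\[
\sum_{i=1}^M\P\Big(|X_i|\ge Q^{-\rho d}|\Omega|^d,\ z(u_i)>\frac18\Big)\le36Qd^2+6Me^{-d/10^4}+MQ^{-\rho d}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: decomposition.} Fix $\tau$ and $i$, and start with $Y=\{u\in X_i\mid z(u)>1/8\}$. While $|Y|\ge Q^{-2\rho d}|\Omega|^d$, choose a maximal set $H\subseteq[d]$ for which some $\bar u\in\Omega^H$ satisfies
\[
|P|\ge(Q/|\Omega|)^{|H|}|Y|,\qquad\text{where }P=\{u\in Y\mid u_H=\bar u\}.
\]
The empty set qualifies, so $H$ exists. Record the piece $P$ with $H_P=H$, and remove it from $Y$. Since $|P|\le|\Omega|^{d-|H|}$, we have $|H_P|\le2\rho d$. By maximality,
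\begin{equation}\label{eq:spread}
|\{u\in P\mid u_I=u'\}|\le(Q/|\Omega|)^{|I|}|P|\quad\text{for all }I\subseteq[d]\setminus H_P,\ u'\in\Omega^I.
\end{equation}
Let $w_i=\sum_P|P|/|X_i|\le1$. If $|X_i|\ge Q^{-\rho d}|\Omega|^d$, the final remainder has at most $Q^{-\rho d}|X_i|$ elements. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\sum_i\E w_i\le36Qd^2+6Me^{-d/10^4}.
\end{equation}

\emph{Step 2: sampling the blocks.} Let $N_0=Qd$. Draw $\pi_{l,h}$, for $l\in[d]$ and $h\in[N_0]$, uniformly from $[N]$, independently of each other and of everything else. For $\iota=(\zeta_l,h_l)_{l\le d}$ uniform on $(\{\pm1\}\times[N_0])^d$, put $\hat u(\iota)=(\zeta_l,\pi_{l,h_l})_{l\le d}$. For a piece $P$, define
\[
q_P(\hat u)=\frac{|\Omega|^{d-|H_P|}}{|P|}\big|\{u\in P\mid u=\hat u\text{ outside }H_P\}\big|,\qquad V_P=\E_\iota\,q_P(\hat u(\iota)).
\]
When both $\pi$ and $\iota$ are random, $\hat u(\iota)$ is uniform on $\Omega^d$. Hence $\E_\pi V_P=1$.

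For the second moment, take an independent copy $\iota'$, condition on all $h_l,h'_l$, and let $I=\{l\notin H_P\mid h_l=h'_l\}$. Given the common indices $\pi_{l,h_l}$, $l\in I$, the variables $q_P(\hat u(\iota))$ and $q_P(\hat u(\iota'))$ are independent. Their common conditional mean is at most $Q^{|I|}$ by \eqref{eq:spread}, and its average is one. So
\[
\E_\pi V_P^2\le\E\,Q^{|I|}\le(1+Q/N_0)^d<3.
\]
Thus $V_i=\sum_P|P|V_P/|X_i|$ satisfies $\E_\pi V_i=w_i$ and $\E_\pi V_i^2\le3w_i^2\le3w_i$. Since $\log(1+t)\ge t/3-t^2/18$ for $t\ge0$,
\begin{equation}\label{eq:logV}
\E_\pi\log(1+V_i)\ge w_i/6.
\end{equation}

\emph{Step 3: a union bound on the sample.} Let $\omega$ range over the $d\times N_0$ arrays whose entries are multiples of $1/32$ in $[-3,3]$. There are $193^{dN_0}\le e^{6Qd^2}$ of them. By Hoeffding's inequality, the event $\mathcal E_\omega=\{d^{-1}\sum_l\zeta_l\omega_{l,h_l}>1/16\}$ satisfies $\P_\iota(\mathcal E_\omega)\le e^{-d/4608}$. Fix $\pi$ and define
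\[
\Psi_\omega(u)=\sum_{|H|\le2\rho d}|\Omega|^{d-|H|}\,\P_\iota\big(\mathcal E_\omega\text{ and }\hat u(\iota)=u\text{ outside }H\big).
\]
This function does not depend on $\tau$. The number of sets $H$ is at most $(e/(2\rho))^{2\rho d}\le e^{d/10^4}$, so $\E\Psi_\omega(u_i)\le e^{-d/10^4}$.

Let $\omega^*$ be obtained by rounding the numbers $\xi_{l,\pi_{l,h}}$. If $\hat u(\iota)$ agrees with some $u\in P$ outside $H_P$, then
\[
\frac1d\sum_l\zeta_l\omega^*_{l,h_l}\ge z(u)-12\rho-\frac1{64}>\frac1{16}.
\]
The pieces are disjoint subsets of $X_i$, so $V_i\le|X_i|^{-1}\sum_{u\in X_i}\Psi_{\omega^*}(u)$. By conditional independence,
\[
\prod_i(1+V_i)\le\sum_\omega\prod_i\E[1+\Psi_\omega(u_i)\mid\tau]=\sum_\omega\E\Big[\prod_i(1+\Psi_\omega(u_i))\Bigm|\tau\Big].
\]
Average over $\tau$ and use the unconditional independence of the $u_i$. Jensen's inequality then gives, for every $\pi$,
\[
\sum_i\E_\tau\log(1+V_i)\le6Qd^2+Me^{-d/10^4}.
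\]
Together with \eqref{eq:logV}, this proves \eqref{eq:goal}.
\end{proof}

Consider now a deterministic algorithm that makes exactly $TB$ evaluations. Divide them into $T$ phases of length $B$. We supply the algorithm with the following announcements. Initially no copy is \emph{exposed}.
\begin{enumerate}[(i)]
\item At the start of phase $t$, announce all keys $u_{i,w}$ with $w\prec v_t$.
\item At an evaluation point $x$ of phase $t$, treat each unexposed copy $i$ as follows. For every $w\succeq v_t$, announce whether $z_{i,w}(x)>1/8$. If some answer is yes, declare $i$ exposed and announce all its keys. Otherwise announce $\langle z_{i,v_t}(x)\rangle$.
\end{enumerate}
By Lemma \ref{lm:chain}, the announcements determine $\tF(x)$, and hence the next evaluation point. Each announcement is a function of one key, and the earlier announcements determine both the key in question and the function. So the assignments of keys that produce a given transcript form a product set. Given the transcript, the keys are therefore independent and uniform on the factors of this set.

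The next lemma shows that one phase reveals only a small fraction of a key. Its proof uses the exponentiated gradient argument of Kivinen and Warmuth \cite{KW}.

\begin{lemma}\label{lm:info}
Let $\tau$ be the transcript just before a given evaluation of phase $t$, and let $X_i(\tau)$ be the factor belonging to $u_{i,v_t}$. If $c_1$ is small enough, then
\[
\P\big(i\text{ is unexposed in }\tau,\ |X_i(\tau)|<Q^{-\rho d}|\Omega|^d\big)\le Q^{-\rho d/2}.
\]
\end{lemma}
\begin{proof}
Fix all keys except $u=u_{i,v_t}$. A transcript that remains possible has probability $|X_i(\tau)|/|\Omega|^d$. It is thus enough to show that at most $Q^{\rho d/2}$ of them leave $i$ unexposed. Such a transcript is determined by the rounded values $\bar z_1,\ldots,\bar z_k$ announced for $u$, where $k<B$ is fixed. Here $\bar z_j=\langle z^j(u)\rangle$, and the function $z^j$ on $\Omega^d$ is determined by $\bar z_1,\ldots,\bar z_{j-1}$. It is an average of $d$ terms in $[-3,3]$, one for each component of $u$.

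Let $q_1$ be the uniform distribution on $\Omega^d$, and define recursively
\[
\hat z_j=\E_{q_j}z^j,\qquad\Delta_j=\bar z_j-\hat z_j,\qquad q_{j+1}\propto q_j\exp(d\Delta_jz^j/9).
\]
Each $q_j$ is a product distribution. So Hoeffding's lemma gives $\log\E_{q_j}e^{\lambda(z^j-\hat z_j)}\le9\lambda^2/(2d)$ for all $\lambda$. For a key $u$ producing the transcript, it follows that
\[
\log\frac{q_{j+1}(u)}{q_j(u)}\ge\frac d9\Big(\Delta_j^2-\frac\gamma2|\Delta_j|\Big)-\frac d{18}\Delta_j^2\ge\frac d{36}(\Delta_j^2-\gamma^2).
\]
The left sides sum to at most $d\log|\Omega|\le d\log n$. Hence $\sum_j\Delta_j^2\le B\gamma^2+36\log n$.

The integers $n_j=\bar z_j/\gamma-\lfloor\hat z_j/\gamma\rfloor$ determine $\bar z_1,\ldots,\bar z_k$ one after another. Since $|n_j|\le1+|\Delta_j|/\gamma$, the Cauchy-Schwarz inequality gives
\[
\sum_j|n_j|\le B\Lambda,\qquad\Lambda=2+6\sqrt{\frac{\log n}{B\gamma^2}}.
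\]
The number of such integer sequences is at most $e^B\big(\sum_{h\in\mathbb Z}e^{-|h|/\Lambda}\big)^B\le(9\Lambda)^B$. By \eqref{eq:range}, $c_1s\ge1$ and $R\le n$, so $B\ge c_1s\log n/(2\log R)$. With \eqref{eq:gamma}, this yields $9\Lambda\le CR^2/\sqrt{c_1}$. As $R\ge2$,
\[
B\log(9\Lambda)\le c_1\big(2+\log_2(C/\sqrt{c_1})\big)\,s\log n.
\]
For small $c_1$, this is at most $\rho s\log n/640\le(\rho d/2)\log Q$.
\end{proof}

We can now prove the lower bound.

\begin{theorem}\label{thm:lower}
There are absolute constants $\varepsilon_0,C_2,c>0$ such that, if \eqref{eq:range} holds and $\nu\ge2$, then
\[
\mathcal N\ge c\,\frac{s\log n}{\varepsilon^2\log R}.
\]
\end{theorem}
\begin{proof}
It suffices to show that $\mathcal N\ge TB$. Suppose that some algorithm succeeds with fewer evaluations. Add evaluations so that there are exactly $TB$, the last one at the output. Run the algorithm on the random problem of Section \ref{sec:hard}, and fix its random seed. We bound the expected number of exposed copies.

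First consider exposure by a yes at a node $w\succ v_t$ in some phase $t$. Fix $i$, $w$ and all keys except $u_{i,w}$. As long as $i$ is unexposed and $v_t\prec w$, every announcement about $u_{i,w}$ is no. The evaluation points chosen in this state thus belong to a list of at most $TB$ points that does not depend on $u_{i,w}$. At each of them, Hoeffding's inequality for the signs gives $\P(z_{i,w}>1/8)\le e^{-b/1152}$. There are fewer than $2TM$ pairs $(i,w)$.

Next consider exposure by a yes at $v_t$. At each evaluation, apply Lemmas \ref{lm:many} and \ref{lm:info} to the keys $u_{i,v_t}$. The array $\xi$ consists of the values $\varphi(\sqrt d\,x_j/\delta)$ on the blocks of $v_t$. Adding the two kinds of exposure, the expected number of exposed copies is at most
\begin{equation}\label{eq:total}
36TBQd^2+MTB\big(2Te^{-b/1152}+6e^{-d/10^4}+2Q^{-\rho d/2}\big).
\end{equation}
Since $TB\le\varepsilon^{-2}s\log n$, the first term is at most $5Mn^{-1/40}\log n\le M/40$. For the second, put $L=\log(\varepsilon^{-1}\log n)\le\sqrt{s/C_2}$. Then $K\le3L$, and
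\[
d\ge b\ge\frac{s}{24L}\ge\frac{\sqrt{C_2s}}{24},\qquad\log(T^2B)\le4L+\log s\le2\sqrt s.
\]
So the second term of \eqref{eq:total} is also at most $M/40$ for large $C_2$. By Markov's inequality, more than $M/2$ copies are exposed with probability at most $1/10$.

An unexposed copy has $z_{i,\mathrm{root}}\le1/8$ at the output. By Lemma \ref{lm:grad}, the probability that $\mathcal D$ occurs and the output is $\varepsilon$-stationary is at most $1/10$. This remains true after averaging over the seed. On the other hand, on $\mathcal D$ the pair $(F,\tF)$ is admissible by Lemmas \ref{lm:class} and \ref{lm:chain}. By \eqref{eq:collision}, the same probability is then at least $\frac23\cdot\frac9{10}$, a contradiction.
\end{proof}

Condition \eqref{eq:range} implies $\varepsilon\ge1/n$ and $s\ge\log(1/\varepsilon)$. Combining Theorems \ref{thm:upper} and \ref{thm:lower} therefore gives \eqref{eq:main}, in the following form.

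\begin{theorem}\label{thm:main}
Let $\nu\ge2$, let \eqref{eq:range} hold, and let $R\ge C_0\nu^2$. Then
\[
c\,\frac{s\log n}{\varepsilon^2\log R}\le\mathcal N\le C\,\frac{s\log n}{\varepsilon^2\log R}.
\]
Algorithm \ref{alg} with the $\ell_1$ models (b) uses at most $C\mathcal N\log R$ evaluations, so it is optimal up to a constant factor when $R$ is bounded. If the pattern of $J(x_k)$ is supplied at each iterate and $\log\nu\le s$, then $Cs\varepsilon^{-2}$ evaluations suffice.
\end{theorem}

\end{document}
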